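# How Sparse Can a Topology Representing Network Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A perfectly topology preserving map connects two units when their receptive fields touch on the feature manifold $M$. We ask how small the largest number of connections per unit can be. If $M$ contains a topological $d$-cube and the receptive fields are small enough, some unit has at least $2^{d/2}-1$ connections, for every choice of pointers and every embedding dimension. The bound holds for all finite covers by small closed sets, for which Lebesgue's covering theorem gives $d$. The exponent is optimal. Every compact smooth $d$-manifold has arbitrarily fine closed covers in which each set meets at most $2^{d/2}\exp(O(\sqrt{d\log d}))$ others. In an embedding space of dimension at least $4d+2$, induced Delaunay triangulations attain this bound after an arbitrarily small uniform displacement of the manifold. The bound is also attained by the lattice translates of one compact set covering $\mathbb R^d$, although the Voronoi polyhedron of a lattice always has at least $2^{d+1}-2$ neighbors. For Voronoi diagrams of flat $\mathbb R^d$ the optimal exponent remains open.*

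**Keywords**—Topology preserving map, Induced Delaunay triangulation, Masked Voronoi polyhedron, Lebesgue covering theorem, Maximum degree, Spectral radius, Star number.

## 1. DELAUNAY TRIANGULATION AND THE WIRING PROBLEM

A network that represents the neighborhood relations of a set of patterns pays for them with lateral connections. Martinetz and Schulten (1994) determined which connections are needed. Let $w_1,\dots,w_N$ be pointers on a compact feature manifold $M\subset\mathbb R^D$, and let $V_i$ be their closed Voronoi polyhedra. The receptive field of unit $i$ is the *masked Voronoi polyhedron* $V_i^{(M)}=V_i\cap M$. The *induced Delaunay triangulation* is the graph that joins $i$ and $j$ when $V_i^{(M)}\cap V_j^{(M)}\ne\emptyset$. By their Theorem 2, it is the only graph that forms a perfectly topology preserving map with these pointers.

The pointers, however, can be chosen freely. In the plane, Euler's formula keeps the average number of connections below six, and Martinetz and Schulten point out that no comparable tool is available in higher dimensions. This leads to the *wiring problem*: if a $d$-dimensional manifold is to be resolved finely, how many connections must the busiest unit have? The question also bears on the proposal of Frisone et al. (1995) to estimate $d$ by comparing numbers of connections with the kissing number.

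The classical answers are far apart. By Lebesgue's covering theorem, a fine closed cover of the $d$-cube has $d+1$ sets with a common point (see Hurewicz & Wallman, 1941). Some unit therefore has $d$ connections. On the other side, the Voronoi polyhedron of a lattice touches at least $2^{d+1}-2$ others, with equality for generic lattices (Voronoi, 1908). Erdős and Rogers (1964) obtained the same lower bound for all lattice coverings by centrally symmetric convex bodies. These arguments use both convexity and translation invariance. For general covers, Vander Woude et al. (2023) showed that if no set joins opposite facets of the unit cube, then some $\ell_\infty$-ball of radius $\varepsilon$ meets at least $(1+\varepsilon/(1+\varepsilon))^d$ sets. Sets that meet the same ball need not touch, so this does not bound the number of connections. We know of no earlier exponential lower bound for general covers, and of no construction that lowers the base $2$.

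We show that the correct base is $\sqrt2$. Throughout, $d\ge2$ and

$$\Delta_d=c_0\,d^5\,2^{d/2}\exp\!\big(\sqrt{d\ln(4d)}\big),\tag{1}$$

where $c_0$ is a sufficiently large absolute constant. In Section 2 we prove that every sufficiently fine closed cover of a $d$-cube has a set with at least $2^{d/2}-1$ neighbors. In Section 3 we construct fine covers of compact smooth $d$-manifolds in which every set has at most $\Delta_d$ neighbors. In Section 4 we obtain induced Delaunay triangulations with this degree bound on slightly displaced copies of the manifold, provided that $D\ge4d+2$. Section 5 treats translation invariant covers.

## 2. TOPOLOGY PRESERVATION FORCES EXPONENTIALLY MANY CONNECTIONS

The lower bound uses only that the receptive fields are closed and cover $M$.

**DEFINITION 1.** *Let $U_1,\dots,U_N$ be nonempty closed sets that cover a compact metric space. The graph of the cover joins $i\neq j$ if $U_i\cap U_j\ne\emptyset$. The degree $\Delta$ of the cover is the maximum degree of this graph, and its mesh is the largest diameter of a set $U_i$. Its matrix $A$ has $A_{ij}=1$ if $U_i\cap U_j\neq\emptyset$, including the case $i=j$, and $A_{ij}=0$ otherwise.*

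For a symmetric nonnegative matrix $W$, let $\rho(W)$ denote its largest eigenvalue. It is the maximum of $g^TWg/\|g\|^2$ over nonzero vectors $g\ge0$. In particular, $\rho(A)\le\Delta+1$.

We will cut the network once for each coordinate of a cube. A cut is described by real numbers $f_i$, and it multiplies the strength of the connection between $i$ and $j$ by $e^{-f_if_j}$. A continuous example shows what to expect. The kernel $(2\pi)^{-1/2}e^{-(a-b)^2/2}$ on the real line has norm $1$. Multiplying it by $e^{-ab}$ gives a kernel of rank one and norm $1/\sqrt2$. We show that every long network has a cut that does almost as well.

The model for this argument is the descent along stable minimal hypersurfaces of Schoen and Yau (1979). There, too, the second variation at a minimizer passes a spectral inequality to the next lower dimension. The slowly varying term that keeps our cut away from the boundary imitates the $\mu$-bubbles of Gromov (2019). Papasoglu (2020) used a related descent along minimal separating sets to bound widths by volumes.

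### 2.1. A Stable Cut Lowers the Spectral Radius

**LEMMA 1.** *Let $G$ be a graph on $\{1,\dots,N\}$, and let $X^-,X^+$ be nonempty sets of vertices at graph distance at least $k\ge4$. Let $W$ be a symmetric nonnegative matrix with $W_{ij}=0$ whenever $i\ne j$ are not adjacent, and let $\lambda>\rho(W)$. Then there is an $f\in\mathbb R^N$, negative on $X^-$ and positive on $X^+$, such that the matrix $W'_{ij}=W_{ij}e^{-f_if_j}$ satisfies*

$$\rho(W')\le\mu:=\frac{\lambda}{\sqrt2}\exp\Big(\frac1k+\frac1{k^2}\Big).\tag{2}$$

*Proof.* Put $\delta=2/k\le1/2$, $\kappa=1+\delta$, and

$$\beta_i=-1+\delta\min\{\operatorname{dist}_G(i,X^-),k\}.$$

Then $|\beta_i|\le1$, $\beta_i=\pm1$ on $X^\pm$, and $|\beta_i-\beta_j|\le\delta$ whenever $W_{ij}>0$.

Let $\mathbf 1$ be the vector of ones. The vector $\varphi=\sum_{m\ge0}\lambda^{-m-1}W^m\mathbf 1$ is positive and satisfies $W\varphi=\lambda\varphi-\mathbf 1$. Hence the symmetric weights $b_{ij}=\varphi_iW_{ij}\varphi_j$ obey

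$$\sum_j b_{ij}<\lambda\varphi_i^2.\tag{3}$$

With $\beta_{ij}=(\beta_i+\beta_j)/2$, define

$$\alpha_i(a)=\exp\Big(-\frac{\kappa a^2}2+\beta_ia\Big),\qquad q_{ij}(s)=\exp\Big(\frac\delta4-\frac{(\kappa+1)s^2}4+\beta_{ij}s\Big).$$

We need two inequalities for pairs with $W_{ij}>0$. The first is

$$\alpha_i(a)\,\alpha_j(b)\,e^{-ab}\le q_{ij}(a+b)\qquad(a,b\in\mathbb R).\tag{4}$$

Indeed, with $s=a+b$ and $z=a-b$, the logarithm of the left side is

$$-\frac{(\kappa+1)s^2}4+\beta_{ij}s-\frac{\delta z^2}4+\frac{(\beta_i-\beta_j)z}2,$$

and the last two terms sum to at most $\delta/4$.

For the second inequality, let $J_i=(0,\infty)$ for $i\in X^+$, let $J_i=(-\infty,0)$ for $i\in X^-$, and let $J_i=\mathbb R$ otherwise. We claim that

$$\exp\Big(\frac{\beta_{ij}^2}{\kappa+1}\Big)\le e^{\delta^2/4}\sqrt{\frac\kappa\pi}\int_{J_i}\alpha_i^2.\tag{5}$$

If $J_i=\mathbb R$, the right side equals $\exp(\delta^2/4+\beta_i^2/\kappa)$, and the Cauchy–Schwarz inequality gives

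$$\frac{\beta_{ij}^2}{\kappa+1}\le\frac{(|\beta_i|+\delta/2)^2}{\kappa+1}\le\frac{\beta_i^2}\kappa+\frac{\delta^2}4 .$$

If $i\in X^\pm$, the right side is at least $e^{1/\kappa}\Phi(\sqrt{2/\kappa})\ge e^{1/\kappa}\Phi(1)$, where $\Phi$ is the standard normal distribution function. The left side is at most $e^{1/(\kappa+1)}$. Since $1/\kappa-1/(\kappa+1)\ge4/15$ and $e^{4/15}\Phi(1)>1$, eqn (5) holds in this case as well.

We have

$$\int_{\mathbb R}q_{ij}=2e^{\delta/4}\sqrt{\frac{\pi}{\kappa+1}}\exp\Big(\frac{\beta_{ij}^2}{\kappa+1}\Big),\qquad \sqrt{\frac{\kappa}{\kappa+1}}\le\frac{e^{\delta/4}}{\sqrt2},\qquad \frac\delta2+\frac{\delta^2}4=\frac1k+\frac1{k^2}.$$

Therefore eqn (5) yields $\lambda\int_{\mathbb R}q_{ij}\le2\mu\int_{J_i}\alpha_i^2$. Together with eqn (3), this gives

$$m_i:=\sum_jb_{ij}\int_{\mathbb R}q_{ij}<2\mu\varphi_i^2\int_{J_i}\alpha_i^2.\tag{6}$$

Because eqn (6) is strict, we can choose a compact interval $[l_i,r_i]\subset J_i$ and a function $\Psi_i$ with

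$$\Psi_i''=2\mu\varphi_i^2\alpha_i^2,\qquad\Psi_i'(l_i)<0,\qquad\Psi_i'(r_i)>m_i.$$

Choose also $Q_{ij}=Q_{ji}$ with $Q_{ij}'(s)=\int_{-\infty}^sq_{ij}$. Let $f$ minimize the energy

$$\mathcal E(f)=\sum_i\Psi_i(f_i)-\frac12\sum_{i,j}b_{ij}Q_{ij}(f_i+f_j)\tag{7}$$

over the box $\prod_i[l_i,r_i]$. Then $f$ has the required signs. In

$$\frac{\partial\mathcal E}{\partial f_i}=\Psi_i'(f_i)-\sum_jb_{ij}Q_{ij}'(f_i+f_j),$$

the sum lies in $[0,m_i]$. The derivative is thus negative where $f_i=l_i$ and positive where $f_i=r_i$. Hence the minimizer lies in the interior of the box, and the Hessian there is positive semidefinite.

For every $h\ge0$, the inequality $(h_i+h_j)^2\ge4h_ih_j$ and eqn (4) now give

$$\begin{aligned}
2\mu\sum_i\varphi_i^2\alpha_i(f_i)^2h_i^2&\ge\frac12\sum_{i,j}b_{ij}\,q_{ij}(f_i+f_j)\,(h_i+h_j)^2\\
&\ge2\sum_{i,j}b_{ij}\,\alpha_i(f_i)\alpha_j(f_j)\,e^{-f_if_j}h_ih_j .
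\end{aligned}$$

With $g_i=\varphi_i\alpha_i(f_i)h_i$, this reads $\mu\|g\|^2\ge g^TW'g$. Every $g\ge0$ arises in this way, so $\rho(W')\le\mu$. ■

### 2.2. A Cube Withstands $d$ Cuts

Each cut lowers the spectral radius, but after $d$ cuts the topology of the cube keeps it from falling below $1$. We use the Poincaré–Miranda theorem (see Kulpa, 1997): a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for every $m$, its $m$th coordinate is negative on $\{x_m=0\}$ and positive on $\{x_m=1\}$.

**THEOREM 1.** *Consider a finite closed cover of $[0,1]^d$. Suppose that for each pair of opposite facets, the sets meeting one facet have graph distance at least $k\ge4$ from the sets meeting the other. Then*

$$\Delta+1\ge\rho(A)\ge2^{d/2}\exp\Big(-\frac dk-\frac d{k^2}\Big).\tag{8}$$

*Proof.* Let $\vartheta=2^{-1/2}e^{1/k+1/k^2}$ and $\epsilon>0$. Starting from $W=A$, apply Lemma 1 successively for $m=1,\dots,d$. In step $m$, let $X^-$ and $X^+$ consist of the indices of the sets meeting $\{x_m=0\}$ and $\{x_m=1\}$, and take $\lambda=(\rho(A)+\epsilon)(\vartheta+\epsilon)^{m-1}$. Collect the $d$ numbers assigned to index $i$ in a vector $\mathbf f_i\in\mathbb R^d$. The final matrix satisfies

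$$W^*_{ij}=A_{ij}e^{-\langle\mathbf f_i,\mathbf f_j\rangle},\qquad\rho(W^*)\le(\rho(A)+\epsilon)(\vartheta+\epsilon)^d.\tag{9}$$

Enlarge the sets of the cover to relatively open sets, so slightly that no new pair intersects and no set meets a new facet. Let $p_i(x)$ be a partition of unity subordinate to the enlarged sets. The map $x\mapsto\sum_ip_i(x)\mathbf f_i$ has the boundary signs required by the Poincaré–Miranda theorem, so it vanishes at some $x^*$.

Put $p_i=p_i(x^*)$. Then $A_{ij}=1$ whenever $p_ip_j>0$, and $\|p\|\le1$. By Jensen's inequality,

$$\rho(W^*)\ge\sum_{i,j}p_ip_je^{-\langle\mathbf f_i,\mathbf f_j\rangle}\ge\exp\Big(-\Big\|\sum_ip_i\mathbf f_i\Big\|^2\Big)=1.$$

Compare this with eqn (9) and let $\epsilon\to0$. ■

**THEOREM 2.** *For every $d$ there is a number $k(d)$ with the following property. Let a compact metric space $M$ contain a homeomorphic copy of $[0,1]^d$ whose opposite facets are at distance at least $\sigma>0$. Then every finite closed cover of $M$ of mesh less than $\sigma/k(d)$ has degree*

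$$\Delta\ge2^{d/2}-1.\tag{10}$$

*In particular, if $M\subset\mathbb R^D$, every perfectly topology preserving map of $M$ with receptive fields this small has a unit with at least $2^{d/2}-1$ connections.*

*Proof.* Choose $k=k(d)\ge4$ so large that the right side of eqn (8) exceeds $\lceil2^{d/2}\rceil-1$. Restrict the cover to the cube, which does not increase its degree. A chain of at most $k$ consecutively intersecting sets has diameter less than $\sigma$, so it cannot join opposite facets. Hence Theorem 1 applies, and eqn (10) follows because $\Delta+1$ is an integer. ■

The bound also applies to the connections that are actually learned, if $M\subset\mathbb R^d$ has interior, the pattern density is positive on $M$, and the pointers are in general position. By general position we mean that the pointers nearest to any point are affinely independent. Take the cube inside the interior of $M$. A point of the cube in $V_i\cap V_j$ can be moved slightly so that $w_i$ and $w_j$ are strictly nearer than all other pointers. An open set of patterns then makes the competitive Hebb rule connect $i$ and $j$. General position is needed here: on an exact cubic grid, only $2d$ connections per unit are learned with positive probability.

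## 3. GREEDY LABELING FORMS COVERS WITH FEW NEIGHBORS

The construction rests on a property of high-dimensional balls. Two points of a unit ball can be at distance $2$, but most pairs are at distance close to $\sqrt2$. We will assign each pattern to a site within distance about $1$, while allowing only sites within distance about $\sqrt2$ to become neighbors. If a unit ball contains polynomially many sites, a ball of radius about $\sqrt2$ contains $2^{d/2+o(d)}$ sites.

**DEFINITION 2.** *A smooth feature manifold of dimension $d$ is a compact subset $M$ of a smooth embedded $d$-dimensional submanifold $M'\subset\mathbb R^D$ without boundary, such that $M$ has nonempty interior in $M'$.*

This includes cubes and compact smooth $d$-dimensional submanifolds with or without boundary. We fix the parameters

$$T=\frac{d(d+3)}2,\qquad\eta=\frac1{10d},\qquad(1-t^2)^{d/2}=\frac1{8T},\qquad R=\sqrt{2+2t}\,(1+6\eta),\tag{11}$$

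where $0<t<1$. Since $1-t^2\le e^{-t^2}$ and $8T\le16d^2$, we have $td/2\le\sqrt{d\ln(4d)}$. Consequently,

$$R+\eta<3,\qquad(R+\eta)^d\le3\cdot2^{d/2}\exp\!\big(\sqrt{d\ln(4d)}\big).\tag{12}$$

We write $B(x,r)$ for a closed Euclidean ball.

### 3.1. Ordering the Pieces

We first divide the manifold into pieces that can be labeled one at a time, with few constraints on each. Greedy labeling of a triangulation with few backward edges was used in a similar way by Aharoni and Haxell (2000).

**LEMMA 2.** *Let $Z$ be a compact metric space homeomorphic to a finite simplicial complex of dimension at most $j$, and let $\epsilon>0$. Then $Z$ has a closed cover $K_1,\dots,K_n$ of mesh at most $\epsilon$ such that no point lies in more than $j+1$ sets and each $K_m$ meets at most $j(j+3)/2$ of the sets $K_1,\dots,K_{m-1}$.*

*Proof.* For $j=0$, take the points of $Z$. For $j>0$, take a fine triangulation, and let $D_a$ be the closed star of its vertex $a$ in the barycentric subdivision. We may assume that these stars have diameter at most $\epsilon$.

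No point lies in more than $j+1$ stars. The points lying in at least two stars form a subcomplex $Z'$ of dimension at most $j-1$. By compactness, there is an $\epsilon'\in(0,\epsilon]$ such that every set of diameter at most $\epsilon'$ meets at most $j+1$ stars.

By induction, choose an ordered cover of $Z'$ of mesh at most $\epsilon'/2$. Replace its sets by their closed $\zeta$-neighborhoods in $Z$. Here $0<\zeta\le\epsilon'/4$ is so small that subfamilies with empty intersection still have empty intersection. Remove the open $\zeta$-neighborhood of $Z'$ from every star. The remaining parts of the stars are closed and pairwise disjoint.

List these parts first, followed by the enlarged sets in their order. Together they cover $Z$, and a point lies in at most $1+j$ of them. Each set has at most $(j+1)+(j-1)(j+2)/2=j(j+3)/2$ earlier neighbors. ■

The covers of Lemma 2 have *average* degree at most $j(j+3)$. Thus Theorem 2 cannot be extended from the maximum degree of a cover to its average degree.

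### 3.2. Distributing the Sites

The sites are chosen at random, as in the coverings of Erdős and Rogers (1962). Following Füredi and Kang (2008), we use the Lovász local lemma (see Alon & Spencer, 2016). It states that finitely many events can be avoided simultaneously if each has probability at most $p$, each is mutually independent of all but at most $m$ others, and $ep(m+1)\le1$.

**LEMMA 3.** *Let $M$ be a smooth feature manifold of dimension $d$, magnified by a sufficiently large factor. There is a finite set $S\subset\mathbb R^D$ with the following properties.*

*(S1) For each $x\in M$ and any at most $T$ sites $u_l\in S\cap B(x,1+3\eta)$, there is an $s\in S\cap B(x,1+\eta)$ with $\|s-u_l\|\le R$ for all $l$.*

*(S2) For each $s\in S$, the ball $B(s,R)$ contains at most $\Delta_d$ sites, and $B(s,10)$ contains at most $L$ sites, where $L$ depends only on $d$.*

*Proof.* Let $\nu$ be the $d$-dimensional volume on $M'$, divided by the volume of the unit $d$-ball. After sufficient magnification, $M'\cap B(x,20)$ is an almost flat graph over the tangent space at $x$, uniformly for $x\in M$. Projecting to that tangent space shows that we may assume the following for all $x\in M$:

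(a) $\nu(B(x,1))\ge1/2$;

(b) $\nu(B(z,r))\le2r^d$ for every ball $B(z,r)\subset B(x,20)$;

(c) an $\eta$-separated subset of $M'\cap B(x,20)$ has at most $n_d=(801d)^d$ points.

Let $M''$ be the part of $M'$ within distance $1$ of $M$. Choose maximal $\eta$-separated sets $P_0\subset M$ and $P\subset M''$. Let $S$ be a Poisson process on $M''$ with intensity measure $\Lambda\nu$, where $\Lambda=c_1d^4$ and $c_1$ is a large absolute constant.

For $x'\in P_0$ and $Y\subset P\cap B(x',1+5\eta)$ with $|Y|\le T$, put

$$H(x',Y)=\{s\in M'\cap B(x',1):\ \langle s-x',z-x'\rangle\ge-t\|z-x'\|\ \text{ for all }z\in Y\}.\tag{13}$$

Suppose that $s\in B(x',1)$ violates the condition for $z$, and let $e_z$ be the unit vector in the direction of $z-x'$. Then $\|s-x'+te_z\|^2<1-t^2$. By (b) and eqn (11), each $z$ therefore removes measure at most $1/(4T)$. By (a), $\nu(H(x',Y))\ge1/4$.

There are two kinds of bad events. The first is that some $H(x',Y)$ contains no site. Each such event has probability at most $e^{-\Lambda/4}$. The second is that $B(z,R+\eta)$, for some $z\in P$, contains at least $3\omega$ sites, where $\omega=2\Lambda(R+\eta)^d$. By (b), the mean number of sites in this ball is at most $\omega$. The exponential Markov inequality bounds the probability of each such event by $e^{(e-1)\omega-3\omega}\le e^{-\Lambda}$.

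Each bad event depends only on the process within distance $3$ of its center $x'$ or $z$. By (c), it is mutually independent of all but at most $(n_d+1)^{T+1}$ others. The logarithm of this number is $O(d^3\log d)$. For $c_1$ large enough, the local lemma gives a set $S$ for which no bad event occurs.

To prove (S1), choose $x'\in P_0$ within $\eta$ of $x$, and $z_l\in P$ within $\eta$ of $u_l$. Then $\|z_l-x'\|\le1+5\eta$. Take a site $s\in H(x',\{z_l\})$. It lies in $B(x,1+\eta)$ and satisfies

$$\|s-z_l\|^2\le1+(1+5\eta)^2+2t(1+5\eta)\le(2+2t)(1+5\eta)^2.\tag{14}$$

Hence $\|s-u_l\|\le R$.

For (S2), note that $B(s,R)\subset B(z,R+\eta)$ for some $z\in P$, and that $3\omega\le\Delta_d$ by eqn (12). Finally, the sites in $B(s,10)$ are covered by at most $n_d$ balls $B(z,\eta)$ with $z\in P$. We may take $L=\lceil n_d\Delta_d\rceil$. ■

### 3.3. Labeling the Pieces

Since smooth manifolds can be triangulated (Whitehead, 1940), $M$ lies in a finite subcomplex of a triangulation of $M'$. The cover of the magnified manifold is formed as follows:

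(i) apply Lemma 2 to this subcomplex with $\epsilon=\eta$, intersect the pieces $K_m$ with $M$, and discard the empty ones;

(ii) choose a point $x_m\in K_m$ in each piece;

(iii) for $m=1,2,\dots$, give $K_m$ a label $s_m\in S\cap B(x_m,1+\eta)$ such that $\|s_m-s_l\|\le R$ for every $l<m$ with $K_l\cap K_m\ne\emptyset$;

(iv) for each label $s$ that occurs, let $U_s$ be the union of the pieces with this label.

**THEOREM 3.** *Let $M$ be a smooth feature manifold of dimension $d$. For every sufficiently small $r>0$, there is a finite closed cover of $M$ of mesh at most $3r$ and degree at most $\Delta_d$, in which no point lies in more than $d+1$ sets. The sets can be colored with $L=L(d)$ colors so that distinct sets of the same color are at distance greater than $7r$.*

*Proof.* Magnify by $1/r$ and perform steps (i)–(iv). In step (iii) there are at most $T$ earlier pieces $K_l$ to consider. Each satisfies $\|x_l-x_m\|\le2\eta$, so $s_l\in B(x_m,1+3\eta)$. Hence (S1) supplies the label $s_m$.

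If $U_s$ meets $U_{s'}$, then $\|s-s'\|\le R$. By (S2), the degree is at most $\Delta_d$. Merging pieces does not increase the number of sets through a point. Moreover, $U_s\subset B(s,1+2\eta)\subset B(s,1.1)$, which bounds the mesh.

By (S2), the sites can be colored greedily with $L$ colors so that distinct sites within distance $10$ receive different colors. This gives the required coloring of the sets. ■

## 4. SPARSE COVERS YIELD PERFECTLY TOPOLOGY PRESERVING MAPS

The sets of Theorem 3 are not Voronoi polyhedra. Masked Voronoi polyhedra, however, can take complicated shapes when the manifold bends in the embedding space. We displace $M$ in normal directions so that each pattern moves toward the pointers intended for it. The directions come from the trigonometric moment curve, whose neighborliness goes back to Carathéodory (see Gale, 1963). The condition $D\ge4d+2$ below can always be met by appending zero coordinates.

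**THEOREM 4.** *Let $M\subset\mathbb R^D$ be a smooth feature manifold of dimension $d$, let $D\ge4d+2$, and let $\varepsilon>0$.*

*(a) There are a smooth embedding $F:M\to\mathbb R^D$ with $\|F(x)-x\|\le\varepsilon$ and pointers $w_i=F(x_i)$ such that the masked Voronoi polyhedra on $F(M)$ have diameter at most $\varepsilon$ and the induced Delaunay triangulation has maximum degree at most $\Delta_d$. The last two properties persist for every topological embedding $\tilde F$ that is uniformly close enough to $F$, with pointers $\tilde F(x_i)$.*

*(b) There is a topological embedding $F_\infty:M\to\mathbb R^D$ with $\|F_\infty(x)-x\|\le\varepsilon$ such that the single manifold $F_\infty(M)$ has perfectly topology preserving maps with arbitrarily small receptive fields and maximum degree at most $\Delta_d$.*

*Proof.* (a) Assign distinct angles $\theta_1,\dots,\theta_L$ to the colors of Theorem 3. Put $\gamma_c=\gamma(\theta_c)$, where

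$$\gamma(\theta)=(d+1)^{-1/2}\big(\cos\theta,\sin\theta,\dots,\cos(d+1)\theta,\sin(d+1)\theta\big)\in\mathbb R^{2d+2}.$$

These are unit vectors. Let $\tau$ be a nonempty set of at most $d+1$ colors. The product $\prod_{c\in\tau}(1-\cos(\theta-\theta_c))$ is a nonnegative trigonometric polynomial of degree at most $d+1$, and it vanishes exactly at the angles of $\tau$. Its nonconstant coefficients, negated and normalized, give a unit vector $y_\tau$ with

$$\langle y_\tau,\gamma_c-\gamma_{c'}\rangle\ge\xi\qquad(c\in\tau,\ c'\notin\tau).\tag{15}$$

As there are finitely many sets $\tau$, we can take $\xi>0$ depending only on $d$. For single colors we choose $y_{\{c\}}=\gamma_c$ instead, and decrease $\xi$ if necessary.

Take the cover $\{U_i\}$ of Theorem 3 for a small $r$, with colors $\chi(i)$. After discarding redundant sets, each $U_i$ has a point $x_i$ that lies in no other set. Choose open sets $O_i\supset U_i$ of $\mathbb R^D$ within distance $r$ of $U_i$. Make them so small that $x_j\notin O_i$ for $j\neq i$ and that subfamilies with empty intersection still have empty intersection. Let $\psi_i:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ on $U_i$, and zero outside $O_i$. Define

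$$y(x)=\sum_{1\le|I|\le d+1}\ \prod_{i\in I}\psi_i(x)\prod_{i\notin I}\big(1-\psi_i(x)\big)\ y_{\chi(I)}.\tag{16}$$

For $x\in M$ this is a convex combination. Every $I$ with positive weight satisfies

$$\{i:x\in U_i\}\subset I\subset\{i:x\in O_i\}.\tag{17}$$

In particular, $y(x_i)=\gamma_{\chi(i)}$. Also, $\|y\|\le1$ everywhere.

A vector bundle of rank $n\ge d$ over a $d$-manifold has $n-d$ everywhere independent sections (Husemoller, 1994). The normal bundle of $M'$ has rank at least $3d+2$. Hence there are linear isometries $E(x)$ from $\mathbb R^{2d+2}$ into the normal space at $x$ that depend smoothly on $x$. Put

$$F(x)=x+aE(x)y(x),\qquad a=r\sqrt{10/\xi}.\tag{18}$$

For small $r$, the tubular neighborhood theorem shows that $F$ is a smooth embedding of a neighborhood of $M$ in $M'$. Thus $F(M)$ is again a smooth feature manifold.

In the following estimates the implied constants depend on $M$ and $E$, but not on $r$. For $x,x'\in M$ and $\ell=\|x-x'\|$, we have $\|E(x)-E(x')\|=O(\ell)$ and $\|E(x)^T(x-x')\|=O(\ell^2)$. Write

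$$F(x)-F(x')=(x-x')+aE(x)\big(y(x)-y(x')\big)+a\big(E(x)-E(x')\big)y(x').$$

Expanding the square and using $2a^2\ell\le a\ell^2+a^3$, we obtain

$$\|F(x)-w_j\|^2=(1+O(a))\|x-x_j\|^2+a^2\|y(x)-\gamma_{\chi(j)}\|^2+O(a^3).\tag{19}$$

We claim that for $x\in M\setminus O_j$, some pointer is strictly closer to $F(x)$ than $w_j$. There are two cases.

Suppose first that no set $O_l$ containing $x$ has the color $\chi(j)$. Choose $i$ with $x\in U_i$. Eqns (15) and (17) give $\langle y(x),\gamma_{\chi(i)}-\gamma_{\chi(j)}\rangle\ge\xi$. Since $\|x-x_i\|\le3r$, eqn (19) yields, for small $r$,

$$\|F(x)-w_j\|^2-\|F(x)-w_i\|^2\ge2\xi a^2-18r^2-O(r^3)=2r^2-O(r^3)>0.$$

Otherwise, $x\in O_l$ for some $l\ne j$ with $\chi(l)=\chi(j)$. Then $\|x-x_l\|\le4r$ and $\|x-x_j\|\ge6r$. The middle terms of eqn (19) agree for $j$ and $l$, so

$$\|F(x)-w_j\|^2-\|F(x)-w_l\|^2\ge20r^2-O(r^3)>0.$$

This proves the claim.

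It follows that the masked Voronoi polyhedron of $w_j$ lies in $F(O_j\cap M)$. Its diameter is at most $5r+2a$, which is less than $\varepsilon$ for small $r$. Two masked polyhedra can meet only if the corresponding sets $O_j$ meet, and hence only if the corresponding sets $U_j$ meet. The degree is therefore at most $\Delta_d$. The inequalities of the claim hold with a uniform margin, so these conclusions persist under small uniform changes of $F$.

(b) Start with the inclusion $F_0$ and $\varepsilon_0=\varepsilon$. Given $F_m$ and $\varepsilon_m$, apply (a) to $F_m(M)$ with parameter $\varepsilon_m/2$. Let $F_{m+1}$ be the composition of the resulting map with $F_m$. Choose $0<\varepsilon_{m+1}\le\varepsilon_m/2$ so small that the new network keeps its two properties under displacements of size $\varepsilon_{m+1}$, and that

$$\|F_{m+1}(x)-F_{m+1}(x')\|\ge3\varepsilon_{m+1}\quad\text{whenever }\|x-x'\|\ge1/(m+1).$$

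The maps converge uniformly to a map $F_\infty$ that is within $\varepsilon_m$ of $F_m$ for every $m$. The last display shows that $F_\infty$ is injective, and hence an embedding. All the networks persist on $F_\infty(M)$, and the diameters of their receptive fields tend to zero. ■

A displacement by $\varepsilon$ lowers the distance $\sigma$ of Theorem 2 by at most $2\varepsilon$. For small $\varepsilon$, the networks of part (a) therefore also obey eqn (10). On the manifold of part (b), the smallest maximum degree that is possible at arbitrarily fine resolution lies between $2^{d/2}-1$ and $\Delta_d$.

## 5. TRANSLATION INVARIANT COVERS ATTAIN THE SAME EXPONENT

Feature maps are often built on a lattice in which all units are wired alike. If the receptive fields are the Voronoi polyhedra of a lattice $\Gamma\subset\mathbb R^d$, each has at least $2^{d+1}-2$ neighbors. Indeed, if $v$ is a shortest vector in a nonzero class of $\Gamma/2\Gamma$, then $v/2$ lies in the polyhedra of both $0$ and $v$, and the same argument applies to $-v$. We show that translation invariance alone does not force this number.

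We use Theorem 1.2 of Ordentlich, Regev, and Weiss (2023), with their parameters $\varepsilon=1/2$ and $\delta=1/4$. It gives an absolute constant $c_2$ with the following property. Let $d>25$, and let a convex body in $\mathbb R^d$ have volume $V\ge c_2d^3$. For a Haar–Siegel random lattice of covolume one, with probability greater than $3/4$, every translate of the body contains between $V/2$ and $3V/2$ lattice points.

**THEOREM 5.** *Every compact set $K$ with $K+\mathbb Z^d=\mathbb R^d$ meets at least $2^{d/2}-1$ of its other translates by $\mathbb Z^d$. There is such a set that meets at most $\Delta_d$ of them.*

*Proof.* For the lower bound, apply Theorem 2 to the cover of a sufficiently large cube by the translates of $K$.

For the upper bound we may assume $d>25$, since otherwise the unit cube will do when $c_0$ is large. We may also work with any lattice, by a linear change of coordinates. Put $\Lambda=8Tc_2d^3$. Apply the cited theorem to three balls, of volumes $\Lambda/(8T)$, $\Lambda$, and $\Lambda R^d$. After rescaling, we obtain a lattice $\Gamma$ such that

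- every unit ball contains at least $\Lambda/2$ lattice points;
- every ball of radius $\sqrt{1-t^2}$ contains at most $3\Lambda/(16T)$ lattice points;
- every ball of radius $R$ contains at most $3\Lambda R^d/2\le\Delta_d$ lattice points.

For any $x\in\mathbb R^d$, a set of $T$ conditions of the form in eqn (13) excludes at most $3\Lambda/16$ of the lattice points in $B(x,1)$. By the computation in eqn (14), $S=\Gamma$ has property (S1) on all of $\mathbb R^d$.

Apply Lemma 2 to the torus $\mathbb R^d/\Gamma$, with mesh smaller than both $\eta$ and one tenth of the length of a shortest nonzero vector of $\Gamma$. Lift each piece isometrically to a set $\tilde K_m\subset\mathbb R^d$. Then $\tilde K_m$ meets no other translate of itself, and it meets at most one translate of each other lifted piece.

Perform step (iii) periodically: when $\tilde K_m$ receives the label $s_m$, give $\tilde K_m+v$ the label $s_m+v$ for all $v\in\Gamma$. There are at most $T$ constraints in each step, so (S1) applies as before. The set carrying the label $0$ is

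$$K=\bigcup_m(\tilde K_m-s_m),$$

and the set carrying the label $v$ is $K+v$. These sets cover $\mathbb R^d$. If $K$ meets $K+v$, then $\|v\|\le R$, which leaves at most $\Delta_d$ possibilities for $v$. ■

## 6. SUMMARY AND CONCLUSION

For fine closed covers of compact smooth $d$-manifolds, and for lattice coverings of $\mathbb R^d$ by a compact set, the least possible maximum number of neighbors is $2^{d/2+o(d)}$. The lower bound applies to every sufficiently fine perfectly topology preserving map of a manifold that contains a $d$-cube. It is attained in the exponent on suitably embedded copies of every compact smooth $d$-manifold.

No rule for distributing the pointers can therefore combine fine resolution and perfect topology preservation with a subexponential number of connections at every unit. Conversely, a sufficiently fine network of maximum degree $\Delta$ certifies that

$$d\le2\log_2(\Delta+1),$$

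and Theorem 4 shows that the factor $2$ cannot be lowered for general feature manifolds. The kissing number is at most $2^{(0.401+o(1))d}$ (Kabatiansky & Levenshtein, 1978). In high dimensions, the busiest unit of a sufficiently fine network exceeds it by an exponential factor.

The constructions have limits. Their sets need not be convex or connected. The displacements of Theorem 4 are small only in the uniform norm, and the limit in part (b) is only claimed to be a topological manifold. We also do not claim that these pointers satisfy the density condition under which Martinetz and Schulten show that the competitive Hebb rule forms exactly the induced Delaunay triangulation. For Voronoi diagrams of flat $\mathbb R^d$ with uniformly bounded cells, Theorem 2 and generic lattices place the least maximum degree between $2^{d/2}-1$ and $2^{d+1}-2$. Whether convexity raises the base above $\sqrt2$ remains open.
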